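\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Hb}{\overline{H}}

\begin{document}

\title[Reordered alternating iterations]
{Families of Proper Regular Splittings and Convergence of Reordered Alternating Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $A$ be a rectangular matrix with non-negative Moore-Penrose inverse. The comparison theorems of Benzi and Szyld and of Mishra bound the convergence factor of an alternating iteration, built from proper regular splittings of $A$, by the smallest of the individual factors. No periodic order of the splittings improves this bound in the worst case. We show that it does improve when the order within each sweep is chosen at random, or is read from an explicit sequence independent of $A$. For $p$ proper regular splittings with factors at most $\alpha\in(0,1)$, the factor per sweep is then at most $\alpha\exp(-(p-1)(1-\alpha)/4)$. For $p=2$ it is at most $\alpha(1+\sqrt\alpha)/2$, which is the exact worst case of the mean factor. For large $p$ and $\alpha$ close to $1$ it is at most $\alpha^{(1/2-\epsilon)p}$, and the constant $1/2$ is optimal. Under the same common bound $\alpha$, we also find the exact worst-case mean factor when a splitting is drawn independently at every step.
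\end{abstract}

\maketitle

\section{Introduction}

Discretized integral equations, Neumann problems and data fitting all produce linear systems
\begin{equation}\label{system}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
whose matrix is rectangular or singular. The vector sought is usually $A^\dag b$, the least squares solution of smallest norm, where $A^\dag$ is the Moore-Penrose inverse of $A$. To compute it, Berman and Plemmons \cite{bp} used \emph{proper splittings}, that is, decompositions $A=U-V$ in which $U$ has the same range and null space as $A$. The associated scheme
\begin{equation}\label{basic}
x^{t+1}=U^\dag Vx^t+U^\dag b
\end{equation}
tends to $A^\dag b$ from every starting vector exactly when the spectral radius $\rho(U^\dag V)$ is below $1$. A proper splitting with $U^\dag\ge0$ is \emph{proper regular} if $V\ge0$, and \emph{proper weak regular} if $U^\dag V\ge0$. Both kinds give convergent schemes when $A$ is \emph{semi-monotone}, meaning $A^\dag\ge0$.

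When two splittings $A=M-N=U-V$ are available, their steps can be taken in turn. Benzi and Szyld \cite{bs} analysed this alternating iteration for square matrices, and Mishra \cite{mis} carried it over to rectangular ones. For semi-monotone $A$, Mishra proved convergence if both splittings are proper weak regular (Theorem 4.2, \cite{mis}). If both are proper regular, he obtained the comparison
\begin{equation}\label{old}
\rho(U^\dag VM^\dag N)\le\min\{\rho(U^\dag V),\rho(M^\dag N)\}
\end{equation}
under two further hypotheses: $M+U-A$ has the range and null space of $A$, and either $A\ge0$ or $U^\dag$ and $M^\dag$ have positive row sums (Theorems 4.5 and 4.9, \cite{mis}). The rectangular theory was continued by Giri and Mishra \cite{gm1}. More splittings, other classes of splittings and the group inverse are treated in \cite{cp,nsm,ss}. As far as we know, the minimum in \eqref{old} has remained the best bound expressed through the individual spectral radii alone. It allows a sweep through many splittings to achieve no more than one step of the best of them. Example \ref{cycle} shows that this can really happen, for every periodic order.

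\emph{Our aim is to go below the minimum in \eqref{old}, with no further hypothesis on the matrices, by letting the order of the splittings change from sweep to sweep.} Each sweep still uses each splitting once. The orders may be independent and uniformly random, or may follow any normal sequence, such as that of Champernowne. The main result is Theorem \ref{main}, which allows any number of splittings with different spectral radii and contains \eqref{old} without its side conditions. For $p$ proper regular splittings of a semi-monotone matrix with spectral radii at most $\alpha\in(0,1)$, it replaces the bound $\alpha$ by
\[
\alpha\prod_{l=1}^{p}\frac{1+q+\cdots+q^{l-1}}{l}\ \le\ \alpha\exp\Big(-\frac{(p-1)(1-\alpha)}4\Big),\qquad q=\alpha^{1/p}.
\]
For $p=2$ the left side is the exact worst case of the mean convergence factor. For large $p$ and $\alpha$ near $1$, Theorem \ref{half} lowers the bound to $\alpha^{(1/2-\epsilon)p}$, with the best constant $1/2$. Theorem \ref{iid} treats independent draws of single splittings, and is exact for all $p$, $\alpha$ and probabilities.

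Random orders have been studied for relaxation methods by Oswald and Zhou \cite{oz} in the positive semi-definite case, and by Frommer and Szyld \cite{fs} for $H$-matrices among others. Those papers randomize single equations, whereas here each step is an arbitrary proper regular splitting and $A$ needs neither symmetry nor a sign pattern. The closest idea comes from combinatorics. In work on superpatterns, Hunter \cite{hun} uses the fact that the distances from a place in a word to the next occurrences of different letters are different. Theorem \ref{average} is a matrix counterpart of this fact. Our constants $1/4$ and $1/2$, and the use of concentration in Theorem \ref{half}, also have their models in \cite{hun}. Theorem \ref{simplex} is in the spirit of the convexity theorems of Kingman \cite{kin} and Friedland \cite{fri}. Its proof uses the classical domination principle of potential theory and a truncation argument modelled on Kato's inequality \cite{kato}.

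Section 2 fixes notation and lists the known results that we use. Section 3 proves two inequalities for families of proper regular splittings. Section 4 applies them to alternating iterations and gives the extremal examples. Section 5 compares the outcome with \cite{bs,mis}.

\section{Prerequisites}

All matrices are real. Inequalities between matrices or vectors hold entry by entry, so $x>0$ says that every entry of $x$ is positive. The zero matrix counts as non-negative. We write $\one$ for a vector of ones, $e_i$ for a coordinate vector, and $x_+$ for the entrywise positive part of $x$. The norm $\|B\|=\sum_{i,j}|b_{ij}|$ is submultiplicative, and it is additive on non-negative matrices.

\subsection{Non-negative matrices}
The following standard facts will often be used without mention.

\begin{thm}[see \cite{bpbook,var}]\label{pf}
Let $B\in\R^{n\times n}$ and $B\ge0$.

\noindent (a) $\rho(B)$ is an eigenvalue of $B$, with non-negative right and left eigenvectors.

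\noindent (b) $\rho(B)<1$ if and only if $(I-B)^{-1}$ exists and is non-negative. In that case $(I-B)^{-1}=\sum_{j\ge0}B^j$.

\noindent (c) If $0\le C\le B$, then $\rho(C)\le\rho(B)$.

\noindent (d) If $Bx\le\alpha x$ for some $x>0$, then $\rho(B)\le\alpha$. If $Bx\ge\alpha x$ for some nonzero $x\ge0$, then $\rho(B)\ge\alpha$.
\end{thm}

\subsection{Proper splittings}
The matrices $AA^\dag$ and $A^\dag A$ are the orthogonal projectors onto the ranges of $A$ and $A^T$. Hence $UU^\dag=AA^\dag$ and $U^\dag U=A^\dag A$ for a proper splitting $A=U-V$.

\begin{thm}[Theorem 1, \cite{bp}]\label{proper}
If $A=U-V$ is a proper splitting, then $I-U^\dag V$ is invertible and $A^\dag=(I-U^\dag V)^{-1}U^\dag$.
\end{thm}

With $T=U^\dag V$, these facts give
\begin{equation}\label{ident}
(I-T)A^\dag=U^\dag,\qquad TA^\dag=A^\dag-U^\dag=A^\dag VU^\dag .
\end{equation}

\subsection{Normal sequences and sampling}
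A sequence with values in a set of $d$ elements is \emph{normal} if, for every $l$, each block of length $l$ occurs in it with limiting frequency $d^{-l}$. A sequence of independent uniform elements is normal with probability $1$. An explicit normal sequence is given by the construction of Champernowne \cite{cha}: list all blocks of length $1$ in lexicographic order, then all blocks of length $2$, and so on.

\begin{thm}[Theorems 1 and 4, \cite{hoe}]\label{hoeffding}
Draw $l$ terms uniformly without replacement from a finite list of numbers in $[0,1]$ with mean $\mu$. For $\eta>0$, the sample mean is at most $\mu-\eta$ with probability at most $\exp(-2l\eta^2)$.
\end{thm}

\section{Families of Proper Regular Splittings}

The goal of this section is a positive vector which is contracted, on average, by the iteration matrices of several splittings. We begin by isolating the property of proper regular splittings on which the construction depends.

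\begin{defn}\label{coherent}
Let $T_1,\dots,T_p\in\R^{n\times n}$ be non-negative with $\rho(T_i)<1$, and put
\[
X_j=(I-T_j)^{-1}T_j,\qquad Z_{ij}=(I-T_i)X_j .
\]
The family is \emph{coherent} if $Z_{ij}\ge0$ for all $i,j$. A vector $x$ is \emph{excessive} if $x\ge0$ and $T_ix\le x$ for all $i$. It is \emph{strictly excessive} if $x>0$ and $T_ix<x$ for all $i$.
\end{defn}

We shall see in Theorem \ref{vector} that proper regular splittings of a semi-monotone matrix give a coherent family, with $Z_{ij}=U_i^\dag V_j$. Subfamilies of a coherent family are coherent, and
\[
I+X_j=(I-T_j)^{-1},\qquad Z_{ii}=T_i,\qquad 0\le Z_{ij}\le X_j .
\]
Also, $X_jf$ is excessive whenever $f\ge0$. The first lemma produces new coherent families from a given one.

\begin{lem}\label{tilt}
Let $T_1,\dots,T_p$ be coherent, and let $s_1,\dots,s_p\ge0$ satisfy $\rho(\sum_js_jX_j)<1$. Put
\[
K=\Big(I-\sum_js_jX_j\Big)^{-1},\quad L_i=\Big(I-\sum_{j\ne i}s_jZ_{ij}\Big)^{-1},\quad \widetilde T_i=(1+s_i)L_iT_i .
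\]
Then $\widetilde T_1,\dots,\widetilde T_p$ is coherent, with $\widetilde X_i=(1+s_i)KX_i$. If $w$ is strictly excessive for the $T_i$, then $Kw$ is strictly excessive for the $\widetilde T_i$.
\end{lem}

\begin{proof}
Since $0\le Z_{ij}\le X_j$, both $K$ and $L_i$ are given by convergent Neumann series. Thus $K\ge I$, $L_i\ge I$ and $\widetilde T_i\ge0$. Using $Z_{ii}=T_i$, we find
\[
I-\widetilde T_i=L_i\Big(I-T_i-\sum_js_jZ_{ij}\Big)=L_i(I-T_i)K^{-1}.
\]
This matrix is invertible, and $\widetilde X_i=(I-\widetilde T_i)^{-1}\widetilde T_i=(1+s_i)KX_i\ge0$. Hence $(I-\widetilde T_i)^{-1}=I+\widetilde X_i\ge0$, so $\rho(\widetilde T_i)<1$. Finally, $(I-\widetilde T_i)\widetilde X_j=(1+s_j)L_iZ_{ij}\ge0$ and $(I-\widetilde T_i)Kw=L_i(I-T_i)w>0$.
\end{proof}

\begin{lem}\label{pair}
If $T_1,T_2$ is coherent and $x$ is strictly excessive, then
\[
T_1x\le Z_{21}x+Z_{12}T_1x .
\]
\end{lem}

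\begin{proof}
We have $\rho(T_1T_2)<1$, because $T_1T_2x<x$. The non-negative matrix $Z_{21}Z_{12}=(I-T_2)T_1T_2(I-T_2)^{-1}$ is similar to $T_1T_2$. Therefore
\[
h=(I-Z_{21}Z_{12})^{-1}Z_{21}(x-T_1x)\ge0 .
\]
Since $Z_{21}(I-T_1)=(I-T_2)T_1$, we can also write $h=(I-T_2)(I-T_1T_2)^{-1}T_1x$. The identity $(I+Z_{12})(I-T_2)=I-T_1T_2$ now gives
\[
T_1x=h+Z_{12}h,
\]
and so $h\le T_1x$. From the definition of $h$,
\[
h=Z_{21}(x-T_1x+Z_{12}h)=Z_{21}(x-h)\le Z_{21}x .
\]
Inserting these two bounds for $h$ in $T_1x=h+Z_{12}h$ proves the lemma.
\end{proof}

This estimate for two matrices leads, by induction, to the first of our two inequalities.

\begin{thm}\label{average}
Let $T_1,\dots,T_p$ be coherent and $s_1,\dots,s_p\ge0$. Suppose that $x>0$ and that $w=x-\sum_js_jX_jx$ is strictly excessive. Then, for every $J\subseteq\{1,\dots,p\}$,
\begin{equation}\label{avg}
\sum_{i\in J}s_iT_ix\le\Big(1-\prod_{i\in J}\frac1{1+s_i}\Big)x .
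\end{equation}
\end{thm}

\begin{proof}
The vector $w+\sum_{j\notin J}s_jX_jx$ is strictly excessive. Passing to the subfamily indexed by $J$, we may therefore assume $J=\{1,\dots,p\}$. The vector $x$ is strictly excessive for the same reason. We use induction on $p$, the case $p=0$ being trivial.

As $s_pX_px<x$, Lemma \ref{tilt} applies with the parameters $(0,\dots,0,s_p)$. For $i<p$ it gives $\widetilde X_i=KX_i$, where $K=(I-s_pX_p)^{-1}$, and
\[
\widetilde T_i=(I-s_pZ_{ip})^{-1}T_i\ge T_i+s_pZ_{ip}T_i .
\]
Moreover, $x-\sum_{i<p}s_i\widetilde X_ix=Kw$ is strictly excessive for the $\widetilde T_i$. Put
\[
u=x-\sum_{i\le p}s_iT_ix,\qquad \widetilde u=x-\sum_{i<p}s_i\widetilde T_ix .
\]
By the induction hypothesis, $\widetilde u\ge\prod_{i<p}(1+s_i)^{-1}x$. So it is enough to show that $(1+s_p)u\ge\widetilde u$. Applying $I-T_p$ to $x=w+\sum_js_jX_jx$ yields
\[
u-T_px=(I-T_p)w+\sum_{i<p}s_i(Z_{pi}-T_i)x .
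\]
Consequently,
\begin{align*}
(1+s_p)u-\widetilde u&=s_p(u-T_px)+\sum_{i<p}s_i(\widetilde T_i-T_i)x\\
&\ge s_p\sum_{i<p}s_i\,(Z_{pi}-T_i+Z_{ip}T_i)x .
\end{align*}
Each term of the last sum is non-negative by Lemma \ref{pair}.
\end{proof}

To use Theorem \ref{average}, we must know how large the $s_i$ can be when only the numbers $\rho(T_i)$ are given. Two more lemmas are needed. The first is the classical domination principle, whose short proof we include.

\begin{lem}\label{dom}
Let $T\ge0$ with $\rho(T)<1$, and let $f,y\ge0$ with $Ty\le y$. Put $g=(I-T)^{-1}f$. If $g\le y$ on the support of $f$, then $g\le y$, and hence $(I-T)^{-1}Tf\le Ty$.
\end{lem}

\begin{proof}
Let $d=(g-y)_+$. On the support of $f$ we have $d=0$. Elsewhere, $g-y=Tg-y\le T(g-y)\le Td$. Thus $d\le Td$, and $d\le T^jd\to0$.
\end{proof}

\begin{lem}\label{square}
Let $T_1,T_2$ be coherent, let $x$ be strictly excessive, and let $c_1,c_2>0$. Then
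\[
\big[\,2(c_1X_1-c_2X_2)^2+c_1^2X_1+c_2^2X_2\,\big]x\ge0 .
\]
\end{lem}

\begin{proof}
After a similarity by $\operatorname{diag}(x)$, we may assume that $x=\one$. Then $T_i\one\le\theta\one$ for some $\theta\in(0,1)$. In this proof, powers of vectors are entrywise, and a scalar added to a vector is added to each entry. Let $\psi=c_1X_1\one-c_2X_2\one$. For $t\ge0$ define the non-negative vectors
\begin{gather*}
f_1=(\psi+c_1-t)_+-(\psi-t)_+,\qquad f_2=(\psi-t)_+-(\psi-c_2-t)_+,\\
g_1=c_1-f_1,\qquad g_2=c_2-f_2 .
\end{gather*}
Note that $f_2=\min\{(\psi-t)_+,c_2\}$ and $g_1=\min\{(t-\psi)_+,c_1\}$. Put
\[
u=X_1f_1-X_2f_2,\qquad v=X_1g_1-X_2g_2-t,
\]
so that $u+v=\psi-t$. We claim that $u\ge0$. Let $\mu$ and $\nu$ be the largest entries of $(-u)_+$ and $v_+$, respectively.

On the support of $f_2$ we have $f_2\le\psi-t\le u+\nu$, that is, $(I+X_2)f_2\le X_1f_1+\nu$. The right side is excessive. Lemma \ref{dom} for $T_2$ gives
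\[
X_2f_2\le T_2(X_1f_1+\nu)\le X_1f_1+\theta\nu ,
\]
and so $\mu\le\theta\nu$. On the support of $g_1$ we have $g_1\le t-\psi\le\mu-v$, that is, $(I+X_1)g_1\le X_2g_2+t+\mu$. The right side is again excessive. Lemma \ref{dom} for $T_1$ gives $X_1g_1\le X_2g_2+t+\mu$, and so $\nu\le\mu$. Thus $\mu\le\theta\mu$, which forces $\mu=0$ and proves the claim.

Integrating $2u\ge0$ over $t\in[0,\infty)$, we obtain
\[
X_1\big[(\psi+c_1)_+^2-\psi_+^2\big]+X_2\big[(\psi-c_2)_+^2-\psi_+^2\big]\ge0 .
\]
Exchanging the indices $1$ and $2$ replaces $\psi$ by $-\psi$, so we also have
\[
X_1\big[(-\psi-c_1)_+^2-(-\psi)_+^2\big]+X_2\big[(-\psi+c_2)_+^2-(-\psi)_+^2\big]\ge0 .
\]
The sum of these inequalities is $X_1(2c_1\psi+c_1^2)+X_2(-2c_2\psi+c_2^2)\ge0$, which is the assertion.
\end{proof}

We can now prove the second inequality.

\begin{thm}\label{simplex}
Let $T_1,\dots,T_p$ be coherent, with $\rho(T_i)\le\alpha_i\in(0,1)$. If $s_1,\dots,s_p\ge0$ and
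\begin{equation}\label{budget}
\sum_i\frac{\log(1+s_i)}{\log(1/\alpha_i)}<1,
\end{equation}
then $\rho(\sum_is_iX_i)<1$.
\end{thm}

\begin{proof}
Put $\delta_i=\log(1/\alpha_i)$. For $z\in[0,\infty)^p$ write $|z|=\sum_iz_i$ and
\[
S(z)=\sum_i\big(\exp(\delta_iz_i)-1\big)X_i .
\]
We have to show that $\rho(S(z))<1$ if $|z|<1$. This holds at $z=\tau e_i$ for $0\le\tau<1$, because $\rho(X_i)\le\alpha_i/(1-\alpha_i)=1/(\exp(\delta_i)-1)$.

The vector $w=\one+\sum_jX_j\one$ is strictly excessive, since $(I-T_i)w=\one+\sum_{j\ne i}Z_{ij}\one$. Wherever $\rho(S(z))<1$, define
\[
K(z)=(I-S(z))^{-1},\qquad \varphi(z)=\one^TK(z)w=\sum_{l\ge0}\one^TS(z)^lw .
\]
The function $\varphi$ is non-decreasing in each variable. Differentiate twice in a direction $e_i-e_j$ with $i\neq j$. In the notation of Lemma \ref{tilt}, with $1+s_l=\exp(\delta_lz_l)$, we get
\[
K''=2KS'KS'K+KS''K=\big[\,2(\delta_i\widetilde X_i-\delta_j\widetilde X_j)^2+\delta_i^2\widetilde X_i+\delta_j^2\widetilde X_j\,\big]K .
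\]
By that lemma, $\widetilde T_i,\widetilde T_j$ is coherent and $Kw$ is strictly excessive for it. Lemma \ref{square} therefore shows that $\varphi''\ge0$ in this direction.

Suppose that the theorem is false. By continuity of the spectral radius, there is a point $z^*$ with $\rho(S(z^*))\ge1$ for which $\tau^*=|z^*|$ is smallest, and $0<\tau^*<1$. For $\tau<\tau^*$, the function $\varphi$ is defined on the whole simplex $|z|=\tau$. A point of this simplex with $z_i,z_j>0$ lies on a segment parallel to $e_i-e_j$ whose two endpoints have fewer positive coordinates. By convexity, $\varphi$ is at least as large at one of these endpoints. Repeating this, we reach a vertex. Hence
\[
\varphi(z)\le\max_i\varphi(\tau^*e_i)<\infty\qquad\text{whenever }|z|<\tau^* .
\]
Take $z=tz^*$ and let $t\uparrow1$. By monotone convergence, $\sum_l\one^TS(z^*)^lw$ is finite. As $w>0$, this implies $S(z^*)^l\to0$, contrary to $\rho(S(z^*))\ge1$.
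\end{proof}

For splittings, the two theorems combine as follows.

\begin{thm}\label{vector}
Let $A=U_i-V_i$, $1\le i\le p$, be proper weak regular splittings of a semi-monotone matrix $A\in\R^{m\times n}$, and let $T_i=U_i^\dag V_i$. Suppose that the first $k$ of them, $0\le k\le p$, are proper regular with $\rho(T_i)\le\alpha_i\in(0,1)$. If $s_1,\dots,s_k\ge0$ satisfy \eqref{budget}, then there is a vector $x>0$ such that

\noindent (a) $T_ix<x$ for all $i\le p$;

\noindent (b) $\sum_{j\le k}s_jA^\dag V_jx\le x$;

\noindent (c) inequality \eqref{avg} holds for every $J\subseteq\{1,\dots,k\}$.
\end{thm}

\begin{proof}
Let $w=A^\dag\one+\epsilon\one$ with $\epsilon>0$. By \eqref{ident},
\[
(I-T_i)w=U_i^\dag\one+\epsilon(\one-T_i\one).
\]
A zero row of $U_i^\dag$ gives a zero row of $T_i$, and the corresponding entry above is $\epsilon$. All other entries are positive for small $\epsilon$. Fix $\epsilon$ so that $T_iw<w$ for all $i$. Since $w>0$, we have $\rho(T_i)<1$.

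By Theorem \ref{proper}, $X_j=A^\dag V_j$, and so $(I-T_i)X_j=U_i^\dag V_j\ge0$ for $i\le p$ and $j\le k$. In particular, $T_1,\dots,T_k$ is coherent. By Theorem \ref{simplex}, we may define $x=(I-\sum_{j\le k}s_jX_j)^{-1}w\ge w$. The equation $x=w+\sum_{j\le k}s_jX_jx$ gives (a) and (b), and Theorem \ref{average} gives (c).
\end{proof}

When all the $s_i$ equal $1/q-1$ with $0<q<1$, inequality \eqref{avg} reads
\begin{equation}\label{equal}
\sum_{i\in J}T_ix\le(q+q^2+\cdots+q^{|J|})\,x .
\end{equation}

\section{Application to Convergence of Alternating Iterations}

Let $A=U_i-V_i$, $1\le i\le p$, be proper splittings, with $T_i=U_i^\dag V_i$. Given permutations $\pi_1,\pi_2,\dots$ of $\{1,\dots,p\}$, the $t$-th sweep leads from $x^{t-1}=x^{t,0}$ to $x^t=x^{t,p}$ through
\begin{equation}\label{scheme}
x^{t,j}=T_{\pi_t(j)}\,x^{t,j-1}+U_{\pi_t(j)}^\dag b,\qquad j=1,\dots,p .
\end{equation}
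The scheme of \cite{bs,mis} is the case of $p=2$ and constant $\pi_t$. Put $H_\pi=T_{\pi(p)}\cdots T_{\pi(1)}$. By \eqref{ident}, each step fixes $A^\dag b$, so
\[
x^t-A^\dag b=H_{\pi_t}\cdots H_{\pi_1}(x^0-A^\dag b).
\]
We measure the speed by the \emph{convergence factor} $\gamma$, and we also use the mean sweep matrix $\Hb$:
\[
\gamma=\limsup_{t\to\infty}\|H_{\pi_t}\cdots H_{\pi_1}\|^{1/t},\qquad \Hb=\frac1{p!}\sum_\pi H_\pi .
\]
For a constant order $\pi$ we have $\gamma=\rho(H_\pi)$. If the $T_i$ are non-negative and the orders are independent and uniform, then $\E\|H_{\pi_t}\cdots H_{\pi_1}\|=\|\Hb^{\,t}\|$. Thus $\rho(\Hb)$ is the \emph{mean convergence factor}. The next lemma, a routine subadditivity argument, shows that no randomness is needed to reach it.

\begin{lem}\label{normal}
If all $T_i\ge0$ and $(\pi_t)$ is a normal sequence in the set of all $p!$ permutations, then $\gamma\le\rho(\Hb)$.
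\end{lem}

\begin{proof}
Fix $l$ and let $Q_j=H_{\pi_{j+l-1}}\cdots H_{\pi_j}$ for $1\le j\le t'=t-l+1$. For each residue class modulo $l$, the product $H_{\pi_t}\cdots H_{\pi_1}$ consists of the $Q_j$ with $j$ in that class and at most $2l$ further sweeps. Multiply the $l$ resulting norm estimates and use the inequality of arithmetic and geometric means. With $C$ independent of $t$, this gives
\[
\|H_{\pi_t}\cdots H_{\pi_1}\|^l\le C\prod_{j=1}^{t'}\|Q_j\|\le C\Big(\frac1{t'}\sum_{j=1}^{t'}\|Q_j\|\Big)^{t'} .
\]
By normality, the average in parentheses tends to $\|\Hb^{\,l}\|$. Hence $\gamma\le\|\Hb^{\,l}\|^{1/l}$, and we let $l\to\infty$.
\end{proof}

Here is the main result.

\begin{thm}\label{main}
Let $A=U_i-V_i$, $1\le i\le p$, be proper weak regular splittings of a semi-monotone matrix $A\in\R^{m\times n}$. Then $\gamma<1$ for every sequence of orders. Suppose in addition that the first $k\ge1$ splittings are proper regular, with $\rho(T_i)\le\alpha_i\in(0,1)$, and define $q\in(0,1)$ by
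\[
\frac1{\log q}=\sum_{i=1}^k\frac1{\log\alpha_i}.
\]

\noindent (a) For every sequence of orders, $\gamma\le\min\{\alpha_1,\dots,\alpha_k\}$.

\noindent (b) For every normal sequence of orders,
\begin{equation}\label{new}
\gamma\le\rho(\Hb)\le\prod_{l=1}^k\frac{q+q^2+\cdots+q^l}{l}.
\end{equation}
\end{thm}

\begin{proof}
If $x>0$ and $H_\pi x\le cx$ for all $\pi$, then $\gamma\le c$. So $\gamma<1$ follows from Theorem \ref{vector}(a) with $k=0$.

(a) Fix $i\le k$. Apply Theorem \ref{vector} with $0<s_i<1/\alpha_i-1$ and all other $s_j$ equal to $0$. The choice $J=\{i\}$ gives $T_ix\le x/(1+s_i)$. Since $T_jx\le x$ for all $j$, we get $H_\pi x\le x/(1+s_i)$ for every $\pi$. Now let $s_i\uparrow1/\alpha_i-1$.

(b) The first inequality is Lemma \ref{normal}. For the second, take $r\in(q,1)$. The numbers $s_1=\dots=s_k=1/r-1$ satisfy \eqref{budget}, because the sum there equals $\log r/\log q<1$. Let $x$ be given by Theorem \ref{vector}, and put
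\[
c_0=1,\qquad c_l=c_{l-1}\,\frac{r+r^2+\cdots+r^l}{l}.
\]
For $J\subseteq\{1,\dots,p\}$, let $\Hb_J$ be the average, over all orderings of $J$, of the product of the $T_i$ with $i\in J$. Thus $\Hb_\emptyset=I$, and for nonempty $J$,
\[
|J|\,\Hb_J=\sum_{i\in J}T_i\Hb_{J\setminus\{i\}} .
\]
We show by induction on $|J|$ that $\Hb_Jx\le c_lx$, where $l=|J\cap\{1,\dots,k\}|$. Apply the last identity to $x$. If $l\ge1$, the induction hypothesis and \eqref{equal}, with $r$ in place of $q$, bound the terms with $i\le k$ by
\[
c_{l-1}\sum_{i\in J,\ i\le k}T_ix\le c_{l-1}(r+\cdots+r^l)x=l\,c_lx .
\]
Each of the $|J|-l$ other terms is at most $c_lT_ix\le c_lx$. This completes the induction. In particular, $\Hb x\le c_kx$ and $\rho(\Hb)\le c_k$. Letting $r\downarrow q$ proves \eqref{new}.
\end{proof}

The convergence statement and part (a) are bounds of the known kind. We include them to show that Theorems 4.2, 4.5 and 4.9 of \cite{mis} are covered, with no condition on $M+U-A$, on the sign of $A$ or on row sums. The improvement is part (b). Any subset of the proper regular splittings may be numbered first, and one may take the best of the resulting bounds. For $k=1$ the right side of \eqref{new} is $\alpha_1$, so the best bound never exceeds the old minimum. When the spectral radii have a common bound, the gain is exponential in $p$.

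\begin{cor}\label{common}
Let $A=U_i-V_i$, $1\le i\le p$, be proper regular splittings of a semi-monotone matrix, with $\rho(T_i)\le\alpha\in(0,1)$, and let $q=\alpha^{1/p}$. For every normal sequence of orders,
\[
\gamma\le\rho(\Hb)\le\alpha\prod_{l=1}^p\frac{1+q+\cdots+q^{l-1}}l\le\alpha\exp\Big(-\frac{(p-1)(1-\alpha)}4\Big).
\]
In particular, for $p=2$,
\begin{equation}\label{two}
\gamma\le\rho\Big(\frac{T_1T_2+T_2T_1}2\Big)\le\frac{\alpha(1+\sqrt\alpha)}2<\alpha .
\end{equation}
\end{cor}

\begin{proof}
Take $k=p$ in \eqref{new}. By convexity, $q^j\le1-j(1-\alpha)/p$ for $0\le j\le p$. So the $l$-th factor of the product is at most $1-(l-1)(1-\alpha)/(2p)$. Now use $1-t\le\exp(-t)$ and sum over $l$.
\end{proof}

For many slowly convergent splittings, the constant $1/4$ can be raised to $1/2$.

\begin{thm}\label{half}
For every $\epsilon>0$ there are $p_0$ and $\alpha_0\in(0,1)$, depending only on $\epsilon$, with the following property. If $p\ge p_0$, $\alpha_0\le\alpha<1$, and $A=U_i-V_i$, $1\le i\le p$, are proper regular splittings of a semi-monotone matrix with $\rho(T_i)\le\alpha$, then
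\[
\gamma\le\rho(\Hb)\le\alpha^{(1/2-\epsilon)p}
\]
for every normal sequence of orders.
\end{thm}

\begin{proof}
Choose $\eta\in(0,1/2)$ with $(1/2-\eta)(1-\eta)^2(1-2\eta)\ge1/2-\epsilon$. Let $\alpha_0=\exp(-\eta^3)$, and choose $p_0\ge1/\eta$ so that $p^3\exp(-\eta^3p)\le\eta$ for $p\ge p_0$. By increasing $\alpha$ slightly and passing to the limit afterwards, we may assume that all $\rho(T_i)<\alpha$. Theorem \ref{vector} then applies with all $s_i$ equal to $s=\alpha^{-1/p}-1$, and supplies a vector $x$.

Write $\beta=1-\alpha$, $X_j=A^\dag V_j$ and $r=\rho(\Hb)<1$. Note that $s\ge\beta/p$. Take $y\ge0$ with $y^T\Hb=ry^T$ and $y^Tx=1$. For a uniformly random permutation $\pi$, put
\[
P_k=T_{\pi(1)}\cdots T_{\pi(k)},\qquad a_k=\E\,y^TP_kx .
\]
Then $1=a_0\ge a_1\ge\dots\ge a_p=r$.

\emph{Step 1: a bound for $P_k$ which does not depend on $\pi$.}
Let $Q$ be any product of the $T_i$. By \eqref{ident}, $QA^\dag=A^\dag Q'$, where $Q'\ge0$ is the corresponding product of the $V_iU_i^\dag$. Hence $(I-T_i)QX_j=U_i^\dag Q'V_j\ge0$. It follows that deleting one of the factors $T_{i_1},\dots,T_{i_l}$ from $T_{i_1}\cdots T_{i_l}X_j$ decreases no entry. Now $P_k$ can be obtained by deleting factors from any product of $p$ sweeps. Therefore $\Hb^{\,p}X_j\le P_kX_j\le X_j$ for all $j$ and $k$. For $k\ge1$ and $j=\pi(k)$, we have $T_j=X_j-T_jX_j$, and so
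\[
P_k=P_{k-1}X_j-P_kX_j\le(I-\Hb^{\,p})X_j\le D,\qquad D=(I-\Hb^{\,p})\sum_iX_i .
\]
By Theorem \ref{vector}(b),
\begin{equation}\label{mass}
y^TDx\le\frac{1-r^p}s\le\frac{p^2(1-r)}\beta .
\end{equation}

\emph{Step 2: the average contraction in one coordinate.}
For each coordinate $\nu$ put
\[
\xi_i(\nu)=\min\Big\{1,\ \frac{x_\nu-(T_ix)_\nu}{\beta x_\nu}\Big\}\in[0,1].
\]
Let $J=\{i:\xi_i(\nu)<1\}$ and $f=|J|/p$. By \eqref{equal} and the inequality $1-\alpha^{j/p}\ge j\beta/p$, we have $\sum_{i\in J}\xi_i(\nu)\ge|J|^2/(2p)$. Thus
\[
\frac1p\sum_{i=1}^p\xi_i(\nu)\ge\frac{f^2}2+1-f\ge\frac12 .
\]

\emph{Step 3: a recursion for $a_k$.}
Let $h=\lfloor(1-\eta)p\rfloor$ and $1\le k\le h$. Let $\overline\xi_k(\nu)$ be the mean of $\xi_i(\nu)$ over the $p-k\ge\eta p$ indices $i\notin\{\pi(1),\dots,\pi(k)\}$. By Step 2 and Theorem \ref{hoeffding}, the event $\overline\xi_k(\nu)<1/2-\eta$ has probability at most $\kappa=\exp(-2\eta^3p)$. Conditioning on $\pi(1),\dots,\pi(k)$ gives
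\[
a_{k+1}\le\E\sum_\nu(y^TP_k)_\nu\,x_\nu\,\big(1-\beta\,\overline\xi_k(\nu)\big).
\]
Put $\theta=1-\beta(1/2-\eta)$. The last factor is at most $\theta$ outside the event just described, and at most $\theta+\beta$ on it. Using $P_k\le D$ and \eqref{mass}, we obtain
\[
a_{k+1}\le\theta a_k+\beta\kappa\,y^TDx\le\theta a_k+\kappa p^2(1-r).
\]

\emph{Step 4: conclusion.}
Let $\tau=\theta^h$. Since $h+1\le p$, the recursion gives $r\le a_{h+1}\le\tau+\kappa p^3(1-r)$. As $\theta\ge\alpha$, we have $\tau\ge\exp(-\eta^3p)$, and so $\kappa p^3\le\eta\tau$. Hence either $r\le\tau$ or $r\le\tau(1+\eta(1-\tau))$. In both cases $r\le\tau^{1-\eta}$, because $\tau^{-\eta}\ge1+\eta(1-\tau)$.

Finally, $h\ge(1-2\eta)p$. Since $\log(1/\alpha)\le\eta^3$, we also have
\[
\log(1/\theta)\ge(1/2-\eta)\beta\ge(1/2-\eta)(1-\eta)\log(1/\alpha).
\]
The choice of $\eta$ now gives $r\le\theta^{(1-\eta)h}\le\alpha^{(1/2-\epsilon)p}$. The bound for $\gamma$ follows from Lemma \ref{normal}.
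\end{proof}

One may also abandon sweeps and draw the $i$-th splitting with probability $\omega_i$, independently at each step. The mean convergence factor per step is then $\rho(\sum_i\omega_iT_i)$. This is also the convergence factor of the multisplitting method \cite{ow,gm2} with weighting matrices $\omega_iI$.

\begin{thm}\label{iid}
Let $A=U_i-V_i$, $1\le i\le p$, be proper regular splittings of a semi-monotone matrix, with $\rho(T_i)\le\alpha_i\in(0,1)$. Let $\omega_i>0$ with $\sum_i\omega_i=1$, and let $\lambda>0$ be the solution of
\[
\sum_{i=1}^p\frac{\log(1+\omega_i/\lambda)}{\log(1/\alpha_i)}=1 .
\]
Then
\[
\rho\Big(\sum_i\omega_iT_i\Big)\le\lambda\Big(1-\prod_i\frac\lambda{\lambda+\omega_i}\Big).
\]
In particular, if all $\alpha_i$ equal $\alpha$, then
\begin{equation}\label{logmean}
\rho\Big(\sum_i\omega_iT_i\Big)\le\lambda(1-\alpha)<\frac{1-\alpha}{\log(1/\alpha)}<\frac{1+\alpha}2 .
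\end{equation}
\end{thm}

\begin{proof}
The sum defining $\lambda$ decreases strictly from $\infty$ to $0$, so $\lambda$ exists and is unique. For $\lambda'>\lambda$, the numbers $s_i=\omega_i/\lambda'$ satisfy \eqref{budget}. Theorem \ref{vector}(c), with $J=\{1,\dots,p\}$, and Theorem \ref{pf}(d) give the first bound with $\lambda'$ in place of $\lambda$. Let $\lambda'\downarrow\lambda$.

If all $\alpha_i=\alpha$, then $\prod_i\lambda/(\lambda+\omega_i)=\alpha$ and $\log(1/\alpha)=\sum_i\log(1+\omega_i/\lambda)<1/\lambda$. The last inequality in \eqref{logmean} compares the logarithmic and arithmetic means of $\alpha$ and $1$.
\end{proof}

A single construction establishes all the sharpness claims. It is square, and rectangular versions are obtained by adding zero rows and columns.

\begin{ex}\label{cycle}
Let $p\ge2$ and $\alpha\in(0,1)$, and take indices modulo $n$. Give each position $\nu\in\{1,\dots,n\}$ a weight $q_\nu\in(0,1)$ and a label $\ell(\nu)\in\{1,\dots,p\}$, so that every label occurs. Put
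\[
V_i=\sum_{\ell(\nu)=i}q_\nu e_{\nu-1}e_\nu^T,\qquad A=I-\sum_jV_j,\qquad U_i=I-\sum_{j\ne i}V_j .
\]
By the Neumann series, $A^{-1}\ge0$ and $U_i^{-1}\ge0$, so the splittings $A=U_i-V_i$ are proper regular. The same series shows that row $a$ of $T_i$ has exactly one nonzero entry. It equals $q_{a+1}\cdots q_\nu$ and lies in column $\nu$, where $\nu$ is the first of the positions $a+1,a+2,\dots$ with label $i$.

(i) \emph{No periodic order improves the minimum.} Suppose that $\pi_1,\dots,\pi_d$ are repeated periodically. Take $n=dp$, all $q_\nu=\alpha^{1/p}$, and let $\ell(1),\dots,\ell(n)$ be the indices of the factors of $H_{\pi_d}\cdots H_{\pi_1}$, read from left to right. Each $T_i$ permutes the $d$ positions with label $i$ cyclically, with total weight $\alpha^d$, and its other columns vanish. So $\rho(T_i)=\alpha$. The $(n,n)$ entry of $H_{\pi_d}\cdots H_{\pi_1}$ is $\alpha^d$. Together with Theorem \ref{main}(a), this gives $\gamma=\alpha$. Any radii $\alpha_i<1$ with minimum $\alpha$ can be prescribed as well, by forming the direct sum with the scalar splittings $1=\frac1{1-\alpha_i}-\frac{\alpha_i}{1-\alpha_i}$.

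(ii) \emph{Sharpness of \eqref{two} and of Theorem \ref{half}.} Take $n=p$, $\ell(\nu)=\nu$ and all $q_\nu=q=\alpha^{1/p}$, so that $\rho(T_i)=\alpha$. Then $(H_\pi\one)_a=q^\Delta$, where $\Delta$ is the distance travelled along the cycle from $a$ when $\pi(p),\dots,\pi(1)$ are visited in turn. For $p=2$ the two values of $\Delta$ are $2$ and $3$. Hence
\[
\rho(\Hb)=\frac{q^2+q^3}2=\frac{\alpha(1+\sqrt\alpha)}2 .
\]
For general $p$ and uniform $\pi$, the first leg has mean length $(p+1)/2$ and each later leg has mean length $p/2$. Thus $\E\Delta=(p^2+1)/2$. In a product of sweeps, the distance covered in one sweep depends only on its order and that of the sweep to its left. So every normal sequence gives
\[
\rho(\Hb)\ge\gamma=\alpha^{(p^2+1)/(2p)} .
\]
The constant $1/2$ in Theorem \ref{half} therefore cannot be increased.

(iii) \emph{Sharpness of \eqref{logmean}.} Take $n=p$, $\ell(\nu)=\nu$ and $q_i=\lambda/(\lambda+\omega_i)$, with $\lambda$ as in \eqref{logmean}. Then $\rho(T_i)=q_1\cdots q_p=\alpha$. Since $\omega_i=\lambda(1/q_i-1)$,
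\[
\omega_i(T_i\one)_a=\lambda\,(q_{a+1}\cdots q_{i-1}-q_{a+1}\cdots q_i).
\]
The sum over $i=a+1,\dots,a+p$ telescopes to $\lambda(1-\alpha)$. Hence the first inequality in \eqref{logmean} is an equality.
\end{ex}

The last example shows that weak regularity is not enough for \eqref{two}, even if $V_iU_i^\dag\ge0$ is assumed as well.

\begin{ex}
For $\alpha\in(0,1)$ let
\[
G=\begin{bmatrix}\alpha&1&\alpha\\1&\alpha&\alpha\\\alpha&\alpha&\alpha\end{bmatrix},\quad
T_1=\begin{bmatrix}\alpha&0&0\\0&0&1\\\alpha&0&0\end{bmatrix},\quad
T_2=\begin{bmatrix}0&0&1\\0&\alpha&0\\0&\alpha&0\end{bmatrix}.
\]
Here $\det G=-\alpha(1-\alpha)^2\ne0$ and $\rho(T_i)=\alpha$. Put $A=G^{-1}$, $U_i=A(I-T_i)^{-1}$ and $V_i=U_i-A$. The matrices $T_iG$ are symmetric and satisfy $T_iG\le G$. Therefore
\[
U_i^{-1}=(I-T_i)G\ge0,\qquad U_i^{-1}V_i=T_i\ge0,\qquad V_iU_i^{-1}=T_i^T\ge0 .
\]
However, both $T_1T_2$ and $T_2T_1$ have $(3,3)$ entry $\alpha$, so $\rho(\Hb)\ge\alpha$.
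\end{ex}

We do not claim that \eqref{new} is attained for unequal $\alpha_i$ or for $k\ge3$. This leaves the following question.

\begin{center}
\emph{What is the supremum of $\rho(\Hb)$ over proper regular splittings of semi-monotone matrices with prescribed spectral radii $\alpha_1,\dots,\alpha_p$?}
\end{center}

\section{Conclusions}

The comparison theorems of \cite{bs,mis} guarantee that a sweep is as good as one step of the best splitting, and for periodic orders nothing more can be guaranteed from the spectral radii alone. For proper regular splittings of a semi-monotone matrix, changing the order gives the following stronger guarantees.

\begin{itemize}
\item Theorem \ref{main} replaces the minimum by the product \eqref{new}, for any number of splittings and every normal sequence of orders. For two splittings with spectral radii at most $\alpha$, the worst mean factor is exactly $\alpha(1+\sqrt\alpha)/2$.

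\item For many splittings with a common bound $\alpha$ near $1$, a reordered sweep is worth about $p/2$ steps of factor $\alpha$ in the worst case (Theorem \ref{half} and Example \ref{cycle}). A periodic sweep may be worth only one.

\item With independent draws and a common bound $\alpha$, the worst mean factor per step is exactly $\lambda(1-\alpha)$. It stays below $(1+\alpha)/2$, however many splittings are used (Theorem \ref{iid}).
\end{itemize}

These statements compare worst cases. They do not say that reordering is faster than a fixed order for each particular matrix. To our knowledge, they are new for nonsingular matrices as well.

\end{document}
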